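# Computing Extended Maximum Likelihood Estimates to Relative Precision in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider log-linear models with an integer design matrix, under Poisson sampling or under product-multinomial sampling with the fixed totals included in the model. We prove that the support of the extended maximum likelihood estimate, and the logarithms of all its positive entries to $b$ binary places, can be computed in time polynomial in $b$ and the size of the input. If the evaluation of a logarithm counts as one operation, the number of operations is bounded independently of the observed counts. A precision depending only on the design suffices to start a quadratically convergent Newton-Raphson iteration. For hierarchical models supplied with a tree decomposition, we obtain a running time polynomial in the size of the marginal tables of the decomposition instead of the full table. Known guarantees on the value of the likelihood do not give these results: in the model of no three-factor interaction, exponentially many of its bits can be correct while an estimable parameter is wrong by an exponentially large amount.

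## 1 Introduction

The conclusions drawn from a log-linear model are usually stated on the logarithmic scale. Interaction terms, log odds ratios and regression coefficients are linear functions of the logarithms of the fitted cell means. To report them one needs every fitted value with a small *relative* error, including the smallest ones.

In sparse tables some fitted values are exactly zero, and the Maximum Likelihood Estimate (MLE) does not exist. Theorem 2.4 of Rinaldo (2006) describes this situation. There is always a unique extended MLE, it is a limit of points of the model, and its support is the facial set of the observed margins. That paper finds the facial set by linear programming and then maximizes the restricted likelihood by the Newton-Raphson method. It gives no bound, in terms of the size of the input, on the cost of the second step.

Removing the zero cells does not remove the numerical difficulty. We shall see that the remaining fitted values can be doubly exponentially small in the dimensions of the table, and that some parameters are determined by these cells alone. The likelihood is then so flat that a guarantee on polynomially many bits of its value leaves those parameters undetermined.

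We prove a polynomial-time version of Theorem 2.4 that covers these cases. Approximate maximization does determine the logarithm of the largest fitted value. We freeze that value, rescale the cells that can still move, and repeat. The error committed in freezing a cell acts as a change of offset, and the logarithm of the MLE is Lipschitz in the offset, with a constant that does not involve the data.

Section 2 reviews earlier work and states the main theorem. Section 3 contains the stability estimates and Section 4 the algorithm. Section 5 treats tables too large to be stored, and Section 6 gives the pseudo-code.

### 1.1 Notation

The set of cells is $\mathcal I$ and the observed table is $n\in\mathbb N^{\mathcal I}$. The design matrix $A$ is an integer matrix with $d$ rows, columns $a_i$ for $i\in\mathcal I$, and row span $\mathcal M$. We write $(x,y)$ for the standard inner product and $x_{\mathcal S}$ for the restriction of $x$ to $\mathcal S$. Functions and inequalities are applied to vectors coordinate by coordinate. The *size* of a rational number, vector or matrix is the length of its binary encoding. The *arithmetic operations* are addition, subtraction, multiplication, division and comparison.

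Let $\alpha\ge1$ be the least integer bounding the absolute values of the entries of $A$. Throughout, $\kappa$ is the smallest power of two such that
$$\kappa\ \ge\ 2\,|\mathcal I|\,(d\alpha)^d. \tag{1}$$
Thus $\log\kappa$ is polynomial in $d$, $\log\alpha$ and $\log|\mathcal I|$.

## 2 Extended Maximum Likelihood Estimation

### 2.1 Existence of the Extended MLE

We allow a known rational offset $\xi$, so that the vector $\mu$ of log-means ranges over $\xi+\mathcal M$. Up to a constant, the Poisson log-likelihood is $(n,\mu)-\sum_ie^{\mu_i}$. Under product-multinomial sampling we assume that $\mathcal M$ contains the indicators of the sets whose totals are fixed.

The *facial set* $\mathcal F$ consists of the cells that are positive in at least one real vector $x\ge0$ with $Ax=An$. Let $\mathcal M_{\mathcal F}$ be the restriction of $\mathcal M$ to $\mathcal F$, and put
$$\ell_{\mathcal F}(\mu)=\sum_{i\in\mathcal F}\left(n_i\mu_i-e^{\mu_i}\right),\qquad \mu\in\xi_{\mathcal F}+\mathcal M_{\mathcal F}.$$
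Replacing $n$ by a vector $x$ as above with support $\mathcal F$ changes $\ell_{\mathcal F}$ by a constant. This shows that the strictly concave function $\ell_{\mathcal F}$ has bounded upper level sets, and hence a unique maximizer $\widehat\mu$.

**Theorem 2.1** (Rinaldo, 2006, Theorem 2.4 and its proof)**.** *Under both sampling schemes, the extended MLE $\widehat m$ equals $e^{\widehat\mu}$ on $\mathcal F$ and zero elsewhere. It satisfies $A\widehat m=An$ and is the limit of the mean vectors along a sequence on which the likelihood tends to its supremum. The MLE exists if and only if $\mathcal F=\mathcal I$.*

The theorem is stated there for $\xi=0$. An offset does not alter the proof.

### 2.2 Literature Review

The existence theory goes back to Birch (1963) and Haberman (1974). Eriksson et al. (2006) gave a polynomial-time test for existence. Fienberg and Rinaldo (2012) described the estimable parameters and further developed the algorithms of Rinaldo (2006). Wang, Rauh and Massam (2019) and Eck and Geyer (2021) address large problems. These works do not bound the worst-case cost of computing $\widehat\mu$. Iterative proportional fitting is slow on the boundary: already for matrices, the sharp order of its error after $k$ steps is $1/k$ (Wang, 2026).

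The strongest general complexity bounds that we know come from maximum entropy and geometric programming. Singh and Vishnoi (2014), Straszak and Vishnoi (2019) and Bürgisser et al. (2020) approximate the optimal *value* within $\varepsilon$, with polynomial dependence on $\log(1/\varepsilon)$. Such bounds control the additive error in $\widehat m$. For matrix scaling, Linial, Samorodnitsky and Wigderson (2000) and Dadush and Ramachandran (2024) fit the margins within $\varepsilon$ with operation counts independent of the entries.

The closest work is Bürgisser et al. (2024). In the case $n=0$, which arises for torus actions, they raise the problem of approximating the *optimizer* in polynomial time, and point out that an extremely accurate value need not locate it. Corollary 4.2 solves this problem.

Our proof uses the known bound on weighted projections (Stewart, 1989; Todd, 1990; Ben-Tal and Teboulle, 1990). Fixing one variable from an approximate solution and recursing is the strategy of Tardos (1986). Treating coordinates in decreasing order of magnitude is familiar from max-balancing (Schneider and Schneider, 1991) and layered least squares (Vavasis and Ye, 1996).

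### 2.3 Main Result

**Theorem 2.2.** *There is a deterministic algorithm which, given $A$, $n$, $\xi$ and an integer $b\ge1$, returns $\mathcal F$ and rational vectors $\nu\in\mathcal M$ and $\mu\in\xi+\mathcal M$ such that*
$$\nu_{\mathcal F}=0,\qquad \nu_{\mathcal I\setminus\mathcal F}\le-1,\qquad |\mu_i-\log\widehat m_i|\le2^{-b}\quad(i\in\mathcal F). \tag{2}$$
*It has the following properties.*

*i. Its running time, in bit operations, is polynomial in $b$ and the sizes of $A$, $n$ and $\xi$.*

*ii. It evaluates at most $\operatorname{rank}(A)$ logarithms of data-dependent numbers. The number of binary places required of these, and the number of all other arithmetic operations, are bounded by a polynomial in $b$ and the size of $A$ alone.*

*iii. If $b\ge\log_2(2\kappa)$, the exact Newton-Raphson iterates $\mu^{(k)}$ for $\ell_{\mathcal F}$, with unit steps and $\mu^{(0)}=\mu_{\mathcal F}$, satisfy $\|\mu^{(k)}-\widehat\mu\|_\infty\le2^{-2^k}$ for all $k\ge0$.*

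The proof is in Section 4.

**Remarks.**

1. By (2), the explicit sequence $e^{\mu+k\nu}$ converges to a table with support $\mathcal F$, each entry of which is within a factor $\exp(\pm2^{-b})$ of the extended MLE.
2. A hierarchical model has a 0-1 design matrix with at most $|\mathcal I|$ rows. The bound in part *ii* is then polynomial in $|\mathcal I|$ and $b$, whatever the counts.
3. Part *ii* would fail with arithmetic operations only. For the saturated model on one cell, a bounded number of them produces one of finitely many rational functions of $n$. These cannot stay within distance $1$ of $\log n$ for all $n$.

### 2.4 Flat Likelihoods in Three-Way Tables

The next result shows that Theorem 2.2 does not follow from a guarantee on the value of the likelihood, even for a standard hierarchical model.

**Proposition 2.3.** *For every $R\ge1$ there is a $(3R+2)\times(3R+3)\times3$ table with counts in $\{0,1,2\}$ such that, under the model $[12][13][23]$ with $\xi=0$, some positive entry of $\widehat m$ is at most $2^{-2^R}$. Moreover, some $\mu\in\mathcal M_{\mathcal F}$ satisfies*
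$$\ell_{\mathcal F}(\widehat\mu)-\ell_{\mathcal F}(\mu)\le2^{-2^{R-1}}\quad\text{and}\quad\|\mu-\widehat\mu\|_\infty=2^{R-1}\log2.$$

*Proof.* Label the rows $z$, $w_0,\dots,w_R$, and $u_k,v_k$ for $0\le k<R$. Consider three partitions of the rows:

1. the pairs $\{u_k,w_k\}$, and one block containing all other rows;
2. the pairs $\{v_k,w_k\}$, and one block containing all other rows;
3. the triples $\{u_k,v_k,w_{k+1}\}$, and the pair $\{z,w_0\}$.

The columns are the $3R+3$ blocks, and the layers are numbered modulo 3. Let $j_l(i)$ be the block of partition $l$ containing row $i$. For $l=1,2,3$, set
$$n(i,j_l(i),l)=p_i,\qquad n(i,j_l(i),l+1)=q_i,$$
and set all other counts to zero. Here $(p_i,q_i)$ is $(0,1)$ for $z$, $(1,2)$ for $w_R$, and $(1,1)$ for the other rows.

Let $x\ge0$ have the same two-way margins as $n$. The zero margins confine $x$ to the six displayed cells of each row. The row-column and row-layer margins force $x(i,j_l(i),l)=p_i+y_i$ and $x(i,j_l(i),l+1)=q_i-y_i$, with $y_i$ independent of $l$. The column-layer margins say that $y$ sums to zero on every block. The solutions are $y=t\gamma$, where
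$$\gamma_z=1,\qquad\gamma_{u_k}=\gamma_{v_k}=2^k,\qquad\gamma_{w_k}=-2^k.$$
Every small $t>0$ is feasible. So $\mathcal F$ consists of the six cells of each row, and $\mathcal M_{\mathcal F}^\perp$ is spanned by the direction of this segment of tables.

Since $\widehat\mu$ is orthogonal to that direction, the value of $t$ at the extended MLE satisfies
$$\sum_i\gamma_i\log\frac{p_i+t\gamma_i}{q_i-t\gamma_i}=0.$$
The term of $z$ is $\log(t/(1-t))$, the term of $w_R$ is at least $2^R\log2$, and the others are nonnegative. Hence $t\le2^{-2^R}$.

The cells $(z,j_1(z),1)$ and $(z,j_2(z),2)$ have count $0$ and fitted value $t$. The difference $f$ of their indicators is orthogonal to the direction of the segment, so $f\in\mathcal M_{\mathcal F}$. Moving from $\widehat\mu$ to $\widehat\mu+\tau f$ lowers $\ell_{\mathcal F}$ by $t(e^\tau+e^{-\tau}-2)$. Take $\tau=2^{R-1}\log2$. ■

## 3 Log-Linear Subspaces with Frozen Cells

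In this section all vectors are indexed by $\mathcal F$. For a set $P\subseteq\mathcal F$ of *frozen* cells, let
$$V=V_P=\{v\in\mathcal M_{\mathcal F}:v_P=0\}.$$
A cell $i$ is *active* if $v_i\ne0$ for some $v\in V$. Equivalently, $a_i$ is not in the span of the frozen columns.

A set $B\subseteq\mathcal F$ is a *basis* for $V$ if restriction to $B$ is a bijection from $V$ to $\mathbb R^B$. We denote the inverse map by the $\mathcal F\times B$ matrix $T_B$. Its rows at inactive cells are zero. If vectors indexed by $B$ are extended by zero, then $T_B^\top x-x\in V^\perp$ for every $x$.

For $m>0$, let $\Pi_m$ be the projection onto $V$ that is orthogonal for the inner product $\sum_im_ix_iy_i$. The first lemma is the known projection bound, in the form we need.

**Lemma 3.1.** *For all $P$, $B$ and $m>0$, every row and column of $T_B$ and of $\Pi_m$ has $\ell_1$-norm at most $\kappa$.*

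*Proof.* If $P=\emptyset$, Cramer's rule expresses each entry of $T_B$ as a ratio of two minors of $A$. Its absolute value is therefore at most $(d\alpha)^d$. In general, let $P'\subseteq P$ be minimal with $V_{P'}=V_P$. Then $B\cup P'$ is a basis for $\mathcal M_{\mathcal F}$, and $T_B$ consists of columns of $T_{B\cup P'}$. The bound for $T_B$ follows from (1).

Let the columns of $U$ be linearly independent and span $V$. Solving the normal equations by Cramer's rule and expanding both determinants by the Cauchy-Binet formula gives
$$\Pi_mf=\sum_B\pi_B\,T_Bf_B,\qquad\pi_B\propto(\det U_B)^2\prod_{j\in B}m_j,\qquad\sum_B\pi_B=1,$$
where $U_B$ consists of the rows in $B$. The bound passes to this convex combination. ■

Call $x$ *admissible* if $x+V^\perp$ contains a strictly positive vector. The admissible vectors form an open convex set, which contains $n_{\mathcal F}$ for every $P$. For admissible $x$ and any $\eta$, let $\Lambda_V(\eta,x)$ be the unique maximizer of $(x,\mu)-\sum_ie^{\mu_i}$ on $\eta+V$. It is characterized by
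$$\mu-\eta\in V,\qquad e^\mu-x\in V^\perp. \tag{3}$$
We abbreviate $\Lambda_V(\eta,n_{\mathcal F})$ to $\Lambda_V(\eta)$.

**Lemma 3.2.** *For admissible $x,x'$ and arbitrary $\eta,\eta'$,*
$$\|\Lambda_V(\eta,x)-\Lambda_V(\eta',x)\|_\infty\le2\kappa\|\eta-\eta'\|_\infty, \tag{4}$$
$$\|e^{\Lambda_V(\eta,x)}-e^{\Lambda_V(\eta,x')}\|_\infty\le\kappa\|x-x'\|_\infty. \tag{5}$$

*Proof.* The map $\Lambda_V$ is smooth by the implicit function theorem. Write $m=e^\mu$ and $D=\operatorname{diag}(m)$, and differentiate (3) along a segment.

If $x$ is fixed, then $\dot\mu-\dot\eta\in V$ and $D\dot\mu\in V^\perp$, so $\dot\mu=\dot\eta-\Pi_m\dot\eta$. If $\eta$ is fixed, then $\dot\mu=\Pi_mD^{-1}\dot x$, so $\dot m=D\Pi_mD^{-1}\dot x=\Pi_m^\top\dot x$. Apply Lemma 3.1 and integrate. ■

A change in the data is thus controlled additively, while a change in the offset is controlled on the logarithmic scale. Freezing a cell at a slightly wrong value is an error of the second kind.

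**Lemma 3.3.** *Let $j$ be active for $V=V_P$, and put $V'=V_{P\cup\{j\}}$ and $\mu=\Lambda_V(\eta)$. For every $\eta'\in\eta+V$,*
$$\|\Lambda_{V'}(\eta')-\mu\|_\infty\le2\kappa^2|\eta'_j-\mu_j|.$$

*Proof.* Choose a basis $B$ containing $j$, and let $v$ be column $j$ of $T_B$. Then $v_j=1$ and $\|v\|_\infty\le\kappa$. The vector $\eta''=\mu+(\eta'_j-\mu_j)v$ differs from $\eta'$ by an element of $V'$, so $\Lambda_{V'}(\eta')=\Lambda_{V'}(\eta'')$. Also $\Lambda_{V'}(\mu)=\mu$ by (3). Apply (4) to $\eta''$ and $\mu$. ■

No accuracy is required of the other coordinates of $\eta'$.

## 4 Computing the Extended MLE

Call a rational number, vector or matrix *short* if its size is bounded by a fixed polynomial in $b$ and the size of $A$. We use two published tools.

**(LP)** A rational linear program and its dual can be solved, or found infeasible or unbounded, with a number of arithmetic operations polynomial in the size of the constraint matrix. All intermediate numbers have size polynomial in the whole input (Tardos, 1986). From optimal primal and dual solutions, an optimal basis can be found in strongly polynomial time (Megiddo, 1991).

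**(CM)** Let $G:\mathbb R^r\to\mathbb R$ be convex, with an oracle that evaluates it at rational points to any rational tolerance. Given rational $R,\rho>0$, one can find a rational $u$ with $G(u)\le\min_{\|v\|_\infty\le R}G(v)+\rho$, in oracle-polynomial time in $r$ and the sizes of $R$ and $\rho$ (Grötschel, Lovász and Schrijver, 1988, Theorem 4.3.13).

We also use the following rounding device. A rational number in an interval with short endpoints can be approximated to a short tolerance by bisection. This takes polynomially many comparisons, however long the number is. For rational $t\le0$, we can likewise approximate $e^t$ within $2^{-k}$, for polynomially bounded $k$. We return $0$ if $t\le-k$, and otherwise round $t$ and use the Taylor series.

### 4.1 Determination of the Facial Set

This step is known. By linear programming duality, $i\notin\mathcal F$ if and only if some $\nu\in\mathcal M$ satisfies
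$$\nu\le0,\qquad\nu_{\operatorname{supp}(n)}=0,\qquad\nu_i\le-1.$$
Every such $\nu$ vanishes on $\mathcal F$. We solve this system for each cell and add the solutions found. This yields $\mathcal F$ and the vector $\nu$ of (2). Only the support of $n$ is used, so the cost is polynomial in the size of $A$.

### 4.2 Determination of One Fitted Value

Set
$$\delta=\frac{2^{-b}}{2\kappa^3},\qquad\varepsilon=\frac{\delta}{64\kappa^3}.$$

**Proposition 4.1.** *Let $V=V_P\ne\{0\}$, let $\eta$ be rational, and put $\mu^*=\Lambda_V(\eta)$. One can compute an active cell $j$ and a rational $\eta'\in\eta+V$ with $|\eta'_j-\mu^*_j|\le\delta$. This takes at most one logarithm, to a short tolerance, and a number of arithmetic operations polynomial in $b$ and the size of $A$. All numbers have size polynomial in $b$ and the sizes of $A$, $n$ and $\eta$.*

*Proof.* We write $n$ for $n_{\mathcal F}$.

*Step 1: the scale.* Choose a basis $B_0$, and put
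$$z=T_{B_0}^\top n,\qquad s=\kappa\|z\|_\infty,\qquad\lambda_1=\inf_{\mu\in\eta+V}\ \max_{i\text{ active}}\mu_i.$$
Writing $\mu=\eta+T_{B_0}u$ makes $\lambda_1$ the value of a linear program with a short constraint matrix. It may be $-\infty$. If $s>0$, compute a multiple $\lambda_2$ of $\varepsilon/4$ with $\log s\le\lambda_2\le\log s+\varepsilon/2$. If $s=0$, put $\lambda_2=-\infty$. Let
$$c=\max(\lambda_1,\lambda_2).$$

The number $c$ is finite. Indeed, if $s=0$ then $e^{\mu^*}\in V^\perp$. The sum of $e^{\mu_i^*}\mu_i$ over the active cells is then constant on $\eta+V$, so $\lambda_1>-\infty$.

The largest active entry of $e^{\mu^*}$ is at least $e^{\lambda_1}$. Since $z=T_{B_0}^\top e^{\mu^*}$, it is also at least $\|z\|_\infty/\kappa=s/\kappa^2$. The rescaled solution $m^*=e^{\mu^*-c}$ therefore satisfies
$$\max_{i\text{ active}}m_i^*\ge\frac1{3\kappa^2}. \tag{6}$$

*Step 2: the coordinates.* Consider the linear program
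$$\max\{(n,\mu):\ \mu\in\eta+V,\ \ \mu_i\le c\text{ for all active }i\}. \tag{7}$$
It is feasible because $c\ge\lambda_1$, and bounded because $n\ge0$. By (LP) we obtain an optimal basis, that is, a basis $B$ for $V$ and a feasible point $\mu^0$ with
$$\mu^0_j=c\quad(j\in B),\qquad T_B^\top n\ge0.$$
Write $T=T_B$, $h=\mu^0-c$ and $w=e^{-c}T^\top n$. Since $T^\top n=T^\top z$, its entries are at most $s\le e^c$. Thus $w\in[0,1]^B$. By (3), $m^*=\exp\Lambda_V(h,w)$.

Next we compute a short vector $w'\in[\varepsilon,1]^B$ with $\|w'-w\|_\infty\le\varepsilon$. If $s=0$, then $w=0$ and we take all entries equal to $\varepsilon$. Otherwise $w$ is within $\varepsilon/2$ of $e^{\lambda_2-c}\,(T^\top n/s)$. Both factors lie in $[0,1]$, so the rounding device approximates the product within $\varepsilon/2$. We then truncate each entry to $[\varepsilon,1]$.

The vector $w'$ is admissible, because it is positive on $B$ and elements of $V^\perp$ can take arbitrary values off $B$. Put $m'=\exp\Lambda_V(h,w')$. By (5),
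$$\|m'-m^*\|_\infty\le\kappa\varepsilon. \tag{8}$$

*Step 3: a bounded convex problem.* Let $\mathcal J\subseteq\mathcal F$ be any set that contains the active cells and on which $h\le0$. Here we take exactly the active cells; Section 5 uses a larger set. For $u\in\mathbb R^B$ define
$$Z(u)=\sum_{i\in\mathcal J}e^{h_i+(Tu)_i},\qquad g(u)=Z(u)-(w',u).$$
The minimizer $u'$ of $g$ satisfies $e^{h+Tu'}=m'$, and $g(u')\le g(0)\le\kappa$.

A cell $j\in B$ contributes $e^{u_j}-w'_ju_j$ to $g$. This is at least $e^{u_j}/2$, and it is at least $\varepsilon|u_j|$ when $u_j<0$. The other cells contribute only their exponentials. Hence
$$g\ge Z/2,\qquad\|u'\|_\infty\le2\kappa/\varepsilon. \tag{9}$$

To avoid evaluating huge exponentials, put $L=2\log_2\kappa+2$, so that $e^L>\kappa(L+2)$. Let $\varphi(t)=e^t$ for $t\le L$ and $\varphi(t)=e^L(1+t-L)$ for $t>L$. Define
$$G(u)=\varphi(\log Z(u))-(w',u).$$
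Since $\varphi$ is convex and increasing and $\log Z$ is convex, $G$ is convex. Also $G\le g$.

For short $u$, the largest exponent in $Z(u)$ lies between $\max_ju_j$ and $\kappa\|u\|_\infty$. After factoring it out, the rounding device evaluates $\log Z(u)$ to any short tolerance. The same then holds for $G(u)$, because $\varphi$ is $e^L$-Lipschitz. The answers are short, and the bound on the number of operations does not depend on $h$. By (CM) and (9), we obtain a short $u$ with
$$G(u)\le g(u')+\varepsilon^2\le2\kappa.$$

We claim that $t=\log Z(u)$ is at most $L$. Otherwise, since $u_j\le t$ for every $j\in B$,
$$G(u)\ge e^L(1+t-L)-\kappa t\ge e^L-\kappa L>2\kappa.$$
Therefore $g(u)=G(u)\le g(u')+\varepsilon^2$.

*Step 4: the largest cell.* Put $m=e^{h+Tu}$. Using $T^\top m'=w'$ and $\log r\le2(\sqrt r-1)$, we find
$$\varepsilon^2\ge g(u)-g(u')=\sum_{i\in\mathcal J}\Big(m_i-m'_i-m'_i\log\frac{m_i}{m'_i}\Big)\ge\sum_{i\in\mathcal J}\big(\sqrt{m_i}-\sqrt{m'_i}\big)^2.$$
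By (9), both $m_i$ and $m_i'$ are at most $4\kappa$ on $\mathcal J$. Hence $|m_i-m'_i|\le4\kappa\varepsilon$, and (8) gives $|m_i-m_i^*|\le5\kappa\varepsilon$ on $\mathcal J$.

Return $\eta'=\mu^0+Tu$ and an active cell $j$ at which $\eta'$ is largest among the active cells. By (6), both $m_j$ and $m_j^*$ are at least
$$\frac1{3\kappa^2}-10\kappa\varepsilon\ge\frac1{6\kappa^2}.$$
It follows that
$$|\eta'_j-\mu_j^*|=|\log m_j-\log m^*_j|\le30\kappa^3\varepsilon\le\delta.\qquad■$$

### 4.3 Proof of the Main Result

*Proof of Theorem 2.2.* Compute $\mathcal F$ and $\nu$ as in Section 4.1. Start from $P=\emptyset$ and $\eta=\xi_{\mathcal F}$. While $V_P\ne\{0\}$, apply Proposition 4.1, replace $\eta$ by $\eta'$, and add $j$ to $P$. Each stage lowers $\dim V_P$ by one, so there are at most $\operatorname{rank}(A)\le\kappa$ stages.

Initially $\Lambda_{V_P}(\eta)=\widehat\mu$, and at the end $\Lambda_{V_P}(\eta)=\eta$. By Lemma 3.3, each stage moves this vector by at most $2\kappa^2\delta$. The final $\eta$ therefore satisfies
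$$\|\eta-\widehat\mu\|_\infty\le2\kappa^3\delta=2^{-b}.$$
It lies in $\xi_{\mathcal F}+\mathcal M_{\mathcal F}$, and Gaussian elimination extends it to $\mu\in\xi+\mathcal M$. This proves (2) and part *ii*.

For part *i* we must check that sizes do not compound across the stages. The update is
$$\eta'=\eta+T_B(c\mathbf 1-\eta_B+u), \tag{10}$$
with $T_B$ and $u$ short. If $c=\lambda_1$, duality gives $c=(y,\eta)$ for a vertex $y$ of the polytope of probability vectors in $V^\perp$ supported on the active cells. Such a vertex is short. If $c=\lambda_2$, its size is polynomial in the original input and $b$, since $s$ does not depend on $\eta$.

Thus each stage adds only a fixed polynomial number of bits to a common denominator of $\eta$ and to a bound on its magnitude. All numbers have polynomial size. The logarithms can also be evaluated in polynomial time, which proves part *i*.

For part *iii*, take $V=\mathcal M_{\mathcal F}$. The Newton step at $\mu$, with $m=e^\mu$, is $\Pi_m((n-m)/m)$. Since $n-\widehat m\in V^\perp$, we may replace $n$ by $\widehat m$ in this expression. The error $\omega=\mu-\widehat\mu$ lies in $V$, so the next error is
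$$\omega^+=\Pi_m(\omega+e^{-\omega}-1).$$
If $\|\omega\|_\infty\le1$, Lemma 3.1 gives $\kappa\|\omega^+\|_\infty\le(\kappa\|\omega\|_\infty)^2$. Initially $\kappa\|\omega\|_\infty\le1/2$, and induction completes the proof. ■

### 4.4 Natural Parameters

**Corollary 4.2.** *Each of the following vectors can be computed within $2^{-b}$ in every coordinate, in time polynomial in $b$ and the size of the input:*

*i. the MLE of $\theta$ in the model $\mu=\xi+A^\top\theta$, when it exists and $A$ has full row rank;*

*ii. the MLE of the coefficients of a logistic regression with rational covariates, when it exists and is unique;*

*iii. the minimizer of $\sum_iq_ie^{(a_i,\theta)}$, for positive rational $q_i$, when the origin is interior to the convex hull of the $a_i$ in $\mathbb R^d$.*

*Proof.* In case *i*, recover $\theta$ from $\mu-\xi$ using $d$ independent columns of $A$. By Cramer's rule this multiplies errors by at most $\kappa$.

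Case *ii* is a product-binomial instance of *i*, after clearing denominators. There are two cells for each observation. The rows of $A$ are the indicators of these pairs, together with the covariates placed on the success cells.

In case *iii*, take $n=0$, for which $\mathcal F=\mathcal I$. Replace the offset $\log q$ by a rational approximation. By (4), $b+O(\log\kappa)$ binary places suffice. ■

## 5 Tree Decompositions and Large Tables

For a hierarchical model on $K$ factors, $|\mathcal I|$ grows exponentially with $K$. Theorem 5.3 of Rinaldo (2006) splits the computation when the model is reducible, but does not help with irreducible models such as a long cycle. We now show that the algorithm can be run without storing the table.

Let $A$ be the 0-1 matrix whose $d$ rows compute the margins of the generating classes, and let $\xi=0$. A *tree decomposition* is a tree whose nodes are sets of factors, called *bags*. Every generating class lies in a bag, and the bags containing any given factor form a nonempty subtree. A *local state* is a bag together with a cell of its marginal table. Let $W$ be the number of local states.

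Each cell *uses* one local state in each bag. For a set $\mathcal S$ of local states, let $\mathcal I(\mathcal S)$ be the set of cells that use only states in $\mathcal S$. Every $\eta\in\mathcal M$ is a sum of functions of single bags. Propagation on the tree therefore maximizes $\eta$ over $\mathcal I(\mathcal S)$ in polynomial time (Dawid, 1992).

Propagation also approximates $\log\sum_{i\in\mathcal I(\mathcal S)}e^{\eta_i}$ in time polynomial in the number of binary places requested. On the logarithmic scale it uses only addition and the map $(x,y)\mapsto\log(e^x+e^y)$. This map is 1-Lipschitz in the maximum norm, so rounding errors merely add along the tree.

The remaining difficulty is that inactive cells may exceed active ones by a doubly exponential factor, so we cannot remove them from a sum by subtraction. The next lemma, a form of the max-marginal decomposition, lets us avoid subtraction.

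**Lemma 5.1.** *Given $\mathcal S$ and $\eta=A^\top\theta$ with $\theta$ rational, one can compute in polynomial time a list of cells with the following properties. For each state $\sigma$ used in $\mathcal I(\mathcal S)$, the list contains a cell $i[\sigma]$ that maximizes $\eta$ among the cells of $\mathcal I(\mathcal S)$ using $\sigma$. For every $i\in\mathcal I(\mathcal S)$, the column $a_i$ is a linear combination of columns $a_l$ of listed cells with*
$$\eta_l\ \ge\ \min_{\sigma\text{ used by }i}\eta_{i[\sigma]}\ \ge\ \eta_i.$$

*Proof.* Break ties lexicographically, which amounts to adding a small sum of functions of single factors to $\eta$. Propagation finds the best extension $i[y]\in\mathcal I(\mathcal S)$ of each feasible configuration $y$ of a bag. We use the same notation for configurations of a *separator*, the intersection of two adjacent bags.

Fix $i$, and write $v\in\mathcal M$ as a sum of bag functions $v_C$. For adjacent bags $C,C'$, the best completion of $i_{C\cap C'}$ on the side of $C'$ does not depend on the other side. Let $\beta_{C,C'}$ be the sum of the bag functions on the side of $C'$ at that completion. Then
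$$v_{i[i_C]}=v_C(i_C)+\sum_{C'\sim C}\beta_{C,C'},\qquad v_{i[i_{C\cap C'}]}=\beta_{C,C'}+\beta_{C',C}.$$
Sum the first identity over the bags and subtract the sum of the second over the edges. Since $v$ is arbitrary,
$$a_i=\sum_Ca_{i[i_C]}-\sum_{\{C,C'\}}a_{i[i_{C\cap C'}]}.$$
The cell $i[i_{C\cap C'}]$ is listed, being the best extension of its own state in $C$. Its value of $\eta$ is at least that of $i[i_C]$. ■

**Theorem 5.2.** *Suppose we are given a hierarchical model without offset, a tree decomposition, and a nonzero table specified by the list of its positive cells and their counts. One can compute rational $\theta$ and $\zeta$ such that $\mu=A^\top\theta$ and $\nu=A^\top\zeta$ satisfy (2). The running time is polynomial in $K$, $d$, $W$, $b$ and the size of the list.*

*Proof.* We run the algorithm of Section 4, storing each element of $\mathcal M$ by its coefficients in $\mathbb Q^d$. By (1), $\log\kappa$ is polynomial in the stated parameters.

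We replace (LP) by the results of Grötschel, Lovász and Schrijver (1988, Sections 6.4 and 6.5). They apply to a rational polyhedron with inequalities of polynomial size and a polynomial-time separation oracle. In polynomial time, they find a relative interior point and solve any linear program over the polyhedron. When the polyhedron is pointed and the optimum is finite, they return an optimal vertex and an optimal dual solution supported on linearly independent inequalities supplied by the oracle.

*The facial set.* Propagation gives a separation oracle for the cone
$$\{\zeta:\ A^\top\zeta\le0,\ \ (a_i,\zeta)=0\text{ for }i\in\operatorname{supp}(n)\}.$$
Take an integer point $\zeta$ in its relative interior. By Section 4.1, $\nu=A^\top\zeta$ satisfies (2).

Apply Lemma 5.1 to $\nu$ on the whole table, and let $\mathcal S_0$ consist of the states with $\nu_{i[\sigma]}=0$. Clearly $\mathcal F\subseteq\mathcal I(\mathcal S_0)$. The lemma shows that $\nu$ vanishes on $\mathcal I(\mathcal S_0)$, so the two sets are equal. From now on we apply the lemma with $\mathcal S=\mathcal S_0$.

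*Steps 1 and 2.* The listed columns span all columns in $\mathcal F$, so linear algebra gives $V_P$ and $B_0$. The data enter only through $An$.

If $i$ is active, at least one of the listed cells representing $a_i$ is active. Hence, for any $\eta$, the list contains a maximizer of $\eta$ over the active cells. This is a separation oracle for both linear programs.

For (7), take an optimal vertex $\mu^0$ and a dual solution as above. The active cells with $\mu_i^0=c$ contain a basis. By Lemma 5.1 for $\mu^0$, their columns are spanned by listed columns with $\mu^0_l\ge c$. Each such listed cell is either inactive or has $\mu^0_l=c$. We can therefore extend the support of the dual solution, using listed cells, to the required basis $B$.

*Steps 3 and 4.* Using the list for $\mu^0$, call a state $\sigma$ *light* if $\mu^0_{i[\sigma]}\le c$. Let $\mathcal J$ consist of the cells of $\mathcal F$ that use at least one light state. Then $h=\mu^0-c\le0$ on $\mathcal J$.

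For $i\in\mathcal F\setminus\mathcal J$, the lemma expresses $a_i$ through cells with $\mu^0_l>c$. These are inactive, because $\mu^0$ is feasible for (7), and so $i$ is inactive too. Thus $\mathcal J$ meets the requirements of Step 3.

Order the bags, and partition $\mathcal J$ according to the first bag in which a light state is used. Each part has the form $\mathcal I(\mathcal S)$, so propagation evaluates $\log Z(u)$ without subtraction. The cell $j$ of Step 4 is found in the list for $\eta'$.

Finally, the update (10) is carried out on coefficient vectors. The vertex $y$ used to bound its size has at most $d+1$ nonzero entries, and these have polynomial size. The size and error estimates of Section 4.3 therefore remain valid. ■

**Remark.** Theorem 5.2 bounds bit operations; we have proved the count-independent bound of Theorem 2.2, part *ii*, only for explicit design matrices. Both algorithms rely on the ellipsoid method, and we make no claim about their speed in practice.

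## 6 Table of Pseudo-Code

```
1   : compute the facial set F and the vector ν          (Section 4.1)
2   : P = ∅,  η = ξ restricted to F
3   : while V_P ≠ {0}
3.1 :     compute the scale c of the active cells        (Step 1)
3.2 :     solve (7) for B and μ0; round w to w'          (Step 2)
3.3 :     find u minimizing G within ε²                  (Step 3)
3.4 :     η = μ0 + T_B u
3.5 :     add to P an active cell with largest η         (Step 4)
4   : end
5   : extend η to μ in ξ + M
6   : return F, ν, μ
```

Table 1: The algorithm of Theorem 2.2. The steps refer to the proof of Proposition 4.1.

## References

Ben-Tal, A. and M. Teboulle (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications 139*, 165–170.

Birch, M. W. (1963). Maximum likelihood in three-way contingency tables. *Journal of the Royal Statistical Society, Series B 25*, 220–233.

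Bürgisser, P., M. L. Doğan, V. Makam, M. Walter, and A. Wigderson (2024). Complexity of robust orbit problems for torus actions and the *abc*-conjecture. In *39th Computational Complexity Conference*.

Bürgisser, P., Y. Li, H. Nieuwboer, and M. Walter (2020). Interior-point methods for unconstrained geometric programming and scaling problems. arXiv:2008.12110.

Dadush, D. and A. Ramachandran (2024). Strongly polynomial frame scaling to high precision. In *ACM-SIAM Symposium on Discrete Algorithms*.

Dawid, A. P. (1992). Applications of a general propagation algorithm for probabilistic expert systems. *Statistics and Computing 2*, 25–36.

Eck, D. J. and C. J. Geyer (2021). Computationally efficient likelihood inference in exponential families when the maximum likelihood estimator does not exist. *Electronic Journal of Statistics 15*. arXiv:1803.11240.

Eriksson, N., S. E. Fienberg, A. Rinaldo, and S. Sullivant (2006). Polyhedral conditions for the nonexistence of the MLE for hierarchical log-linear models. *Journal of Symbolic Computation 41*, 222–233.

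Fienberg, S. E. and A. Rinaldo (2012). Maximum likelihood estimation in log-linear models. *The Annals of Statistics 40*, 996–1023.

Grötschel, M., L. Lovász, and A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Haberman, S. J. (1974). *The Analysis of Frequency Data*. University of Chicago Press.

Linial, N., A. Samorodnitsky, and A. Wigderson (2000). A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. *Combinatorica 20*, 545–568.

Megiddo, N. (1991). On finding primal- and dual-optimal bases. *ORSA Journal on Computing 3*, 63–65.

Rinaldo, A. (2006). Computing maximum likelihood estimates in log-linear models. Technical report, Department of Statistics, Carnegie Mellon University.

Schneider, H. and M. H. Schneider (1991). Max-balancing weighted directed graphs and matrix scaling. *Mathematics of Operations Research 16*, 208–222.

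Singh, M. and N. K. Vishnoi (2014). Entropy, optimization and counting. In *46th ACM Symposium on Theory of Computing*.

Stewart, G. W. (1989). On scaled projections and pseudoinverses. *Linear Algebra and its Applications 112*, 189–193.

Straszak, D. and N. K. Vishnoi (2019). Maximum entropy distributions: bit complexity and stability. In *32nd Conference on Learning Theory*.

Tardos, É. (1986). A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research 34*, 250–256.

Todd, M. J. (1990). A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Operations Research 38*, 1006–1018.

Vavasis, S. A. and Y. Ye (1996). A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming 74*, 79–120.

Wang, G. (2026). Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis. arXiv:2606.28973.

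Wang, N., J. Rauh, and H. Massam (2019). Approximating faces of marginal polytopes in discrete hierarchical models. *The Annals of Statistics 47*, 1203–1233.
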